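\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Goodness-of-fit tests for multi-modal black-box densities in many dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomized goodness-of-fit statistic is constructed for a normalized density on the $d$-dimensional cube that is accessible only through its values. Its distribution under the hypothesis is known exactly, and depends neither on the density nor on $d$. Suppose that the density is within a factor two of a sum of $k$ log-concave functions, and that the logarithms of the density and of these functions are $\Lambda$-Lipschitz. With $N$ data-points, and a number of evaluations polynomial in $d$, $N$ and $\Lambda$, the test then detects every alternative whose quadratic discrepancy exceeds an absolute constant times $N^{-1/2}+\sqrt{k}/N$. This holds for any two-point function bounded by one. An example, with large $d$, $\Lambda=48d$ and $k\le2^{d/3}$, shows that $2^{d/3}$ evaluations cannot improve this rate in general. They do not even suffice to generate one point from the density.
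\end{abstract}

\section{Introduction}

A goodness-of-fit (GOF) test has to decide whether a sample was drawn from a given probability density function (PDF) $P$. To use one, we must be able to calculate a statistic from the data, and we must know its test-distribution (TD), the distribution it has when the hypothesis holds. Van Hameren \cite{vH} studied these tasks for a large number $d$ of dimensions, allowing $P$ to be a black box that only returns values. He discussed three ways to obtain the TD. One can map the data to the uniform distribution, one can simulate samples from $P$, or one can use his weighted quadratic discrepancy, whose asymptotic TD is nearly fixed by two moments. Each of them needs points generated from $P$ or integrals against $P$, and so does the discrepancy itself. The later distribution-free construction of Khmaladze \cite{Khm} needs such integrals too. The difficulty is still felt: in the recent comparison \cite{Rolke}, tests based on the mapping are implemented only for $d=2$.

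When $P$ has several modes, generating even one point can take exponentially many evaluations \cite{GLR}. Some tests avoid this step. The nearest-neighbour test of Bickel and Breiman \cite{BB} uses only values of $P$, but its theory is asymptotic at fixed $d$. Stein tests \cite{CSG,LLJ} use the gradient of $\log P$, and are nearly blind to missing modes and to wrong weights of separated modes \cite{WK}. The remedy in \cite{LDG} first has to locate the modes. The Markov chain tests of Besag and Clifford \cite{BC,DER} always have the right level, but they compare the data only with what the chain can reach. The efficient high-dimensional tests of \cite{BCSV,GHKO}, the second of which treats mixtures, ask for conditional samples from the distribution of the data.

In the following, we will see that testing can be exponentially easier than sampling. We construct a statistic from an ordinary sample and polynomially many values of $P$, whose TD is exactly the same for every normalized PDF (Theorem~\ref{thm:td}). If $P$ is essentially a mixture of $k$ log-concave densities with Lipschitz logarithms, then the test detects every alternative whose quadratic discrepancy exceeds a constant times
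\begin{equation}
 \frac{1}{\sqrt N}+\frac{\sqrt k}{N}\;,
\label{rate}
\end{equation}
in any dimension (Theorem~\ref{thm:power}). The components are unknown and may overlap in any way. The test notices that the data have missed a mode, without finding that mode. For $N\ge k$, the rate is the best one possible even with complete knowledge of $P$. The construction also yields the mapping to the uniform distribution and the normalization of $P$ from a sample (Corollary~\ref{cor}). Finally, an example shows that both terms in (\ref{rate}) are necessary unless exponentially many evaluations are made (Theorem~\ref{thm:lower}).

Several ingredients are known. A mixture of $k$ rapidly mixing components has at most $k$ slow eigenfunctions \cite{GLR}, and Koehler, Lee and Vuong \cite{KLV} showed that a chain started from a sample of $P$ then produces new points close to $P$. Their work is the closest to ours. We need, in addition, the {\em values of the density\/} of such points, for data that may be far from $P$. We obtain them by splitting \cite{KH} along a tree of boxes, in the spirit of the reduction of counting to sampling \cite{JVV}; other particle methods for multi-modal densities are analysed in \cite{PJT}. The average of a known density divided by $P$ is the estimator of Gelfand and Dey \cite{GD}. For separated modes, our use of it amounts to a weighted count of collisions, as in \cite{BT}. The calibration adapts conditional importance resampling \cite{ADH}. To our knowledge, the error bound for the tree, the test and the rate (\ref{rate}) for this problem are new.

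\section{The structure of the problem}

The data-points $\omega_1,\omega_2,\ldots$ are independent, with a common distribution $Q$ on $\Omega=[0,1)^d$, and the hypothesis is $Q=P$. Here $P$ is a non-negative Borel function with integral $1$. An algorithm may use random numbers and may evaluate $P$ at points of its choice.

We identify a density with its measure. For a signed measure $\sigma$, we write $\sigma(f)=\int f\,d\sigma$, and $\|\sigma\|$ is the total variation norm, which for a density is the $L^1$-norm. The image of $\sigma$ under a Markov kernel $R$ is $\sigma R$, and $\|\sigma R\|\le\|\sigma\|$. The letter $C$ denotes absolute constants.

\subsection{Discrepancies}

Let $\cH=-\cH$ be a class of Borel functions with $|f|\le1$. It defines the {\em discrepancy}
\[
 D(Q,P)=\|Q-P\|_{\cH}\;,\qquad \|\sigma\|_{\cH}=\sup_{f\in\cH}\sigma(f)\;\le\;\|\sigma\|\;.
\]
We assume that a fixed countable subclass gives the same suprema. We say that the discrepancy has {\em complexity\/} $V\ge1$ if
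\begin{equation}
 \E\,\Big\|\frac1N\sum_{j=1}^N u(z_j)\,\delta_{z_j}-u\pi\Big\|_{\cH}
 \le\sqrt{\frac{V\,\pi(u^2)}{N}}
\label{complexity}
\end{equation}
for every probability measure $\pi$, every $u\in L^2(\pi)$ and every $N$, where the $z_j$ are independent with distribution $\pi$.

A quadratic discrepancy is given by $\|\sigma\|_{\cH}^2=\iint c(x,y)\,\sigma(dx)\sigma(dy)$, with a positive semi-definite two-point function $c$. We normalize it such that $c(x,x)\le1$. Then $\cH$ is the unit ball of the reproducing kernel Hilbert space of $c$, which we take to be separable, and expanding the square shows that $V=1$. For the $*$-discrepancy, that is, the Kolmogorov-Smirnov distance, one can take $V=Cd$, by the maximal inequality for Vapnik-Chervonenkis classes \cite[Theorems 2.6.4 and 2.14.1]{VW}.

\subsection{Difficulty with several modes}

Call a positive function $F$ on $\Omega$ {\em $\Lambda$-regular\/} if
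\[
 |\log F(x)-\log F(y)|\le\Lambda\,|x-y|_\infty\;.
\]
For $\Lambda\ge1$, let $\cM(k,\Lambda)$ be the set of $\Lambda$-regular PDFs for which there exist $\Lambda$-regular log-concave functions $F_1,\ldots,F_k$ with
\begin{equation}
 \frac12\sum_{i=1}^kF_i\;\le\;P\;\le\;2\sum_{i=1}^kF_i\;.
\label{class}
\end{equation}
For example, take any mixture of $k$ Gaussians with centres in $\Omega$ and standard deviation at least $\rho\le1$ in every direction. Restricted to $\Omega$ and normalized, it belongs to $\cM(k,d/\rho^2)$. The test will be given $\Lambda$, but neither $k$ nor the $F_i$.

The statistics of \cite{vH} are built from differences
\[
 \frac1N\sum_{j=1}^Nf(\omega_j)g(\omega_j)-\int fgP\;,
\]
with the weight $g=1/\sqrt P$. For $P\in\cM(k,\Lambda)$, integrals against $P$ may receive contributions from modes that we cannot find. We shall take $g=G/P$ instead, where $G$ is a normalized density that we can evaluate and sample. The integral is then $G(f)$.

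To see which $G$ is useful, suppose that the modes are separated, with weights $p_i$ under $P$ and $q_i$ under $Q$. If $G$ has the shape of $P$ inside each mode but has the weights $q_i$, then
\[
 Q(G/P)=\sum_i\frac{q_i^2}{p_i}=1+\sum_i\frac{(q_i-p_i)^2}{p_i}\;.
\]
The first sum involves only modes that contain data. The second also counts those that do not, because $P$ is normalized. Our task is to construct such a $G$ when the modes are neither known nor separated.

\section{Construction of the statistic}

Fix a block size $N$ and a number $\Lambda\ge1$. Put $\eta=1/(100N)$, let $m=2^\ell$ be the smallest power of two with $m\ge4\Lambda/\eta$, and put
\begin{equation}
 h=d\ell\;,\quad \delta=\eta/h\;,\quad n=\lceil2N^2/\delta^2\rceil\;,\quad
 J=\eta^{-4}\;,\quad \lambda=2^{-11}m^{-2}d^{-3}\;.
\label{parameters}
\end{equation}
Let $\tau$ be the smallest integer for which
\begin{equation}
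 (7/8)^\tau+2m^de^{\Lambda-\lambda\tau}\le\delta/2\;.
\label{tau}
\end{equation}
The integers $m,h,n,J,\tau$ are bounded by a polynomial in $d$, $N$ and $\Lambda$.

\subsection{Random walks in boxes}

The cube $\Omega$ is the {\em box\/} of level $0$. A box of level $t<h$ is cut into two equal boxes of level $t+1$, its {\em children}, with the coordinate directions used in cyclic order. The boxes of level $h$ are cubes of side $1/m$, which we call {\em cells}. Two cells are {\em adjacent\/} if they share a face of dimension $d-1$.

One step of the Metropolis walk in a box $B$ goes as follows. From $x$, select its own cell with probability $1/2$, and each of the $2d$ adjacent cubes of the grid with probability $1/(4d)$. Choose $y$ uniformly in the selected cube. If $y\in B$, move to $y$ with probability $\frac12\min(1,P(y)/P(x))$, and in all other cases stay at $x$. The ratio is read as $1$ if $P(x)=0$. The proposal is symmetric, so this step is reversible with respect to $P$ restricted to $B$.

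Let $R_t(x,\cdot)$ be the distribution after $2\tau$ steps in the box of level $t$ that contains $x$, and let
\[
 W=R_0R_1\cdots R_h\;.
\]
To {\em walk\/} a point $x$ means to draw a point from $W(x,\cdot)$. For every PDF we have
\begin{equation}
 PW=P\;.
\label{invariant}
\end{equation}

\subsection{From the data to a density}\label{sec:G}

Given $\omega_1,\ldots,\omega_N$, we assign a mass $G(B)$ and a list of particles to each box $B$. The cube gets mass $1$ and the list $\omega_1,\ldots,\omega_N$. A box $B$ of level $t<h$ with positive mass is {\em expanded\/} by doing the following $n$ times independently: choose a particle $x$ uniformly from its list, and draw a point from $R_t(x,\cdot)$. Each child receives as its list the new points that lie in it. It receives mass $G(B)/n$ for each of them. Descendants of a box of mass $0$ have mass $0$.

Let $G$ be the density which is constant on each cell and gives it the assigned mass. Whatever $P$ and the data are, $G$ is a PDF.

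The tree has exponentially many boxes, but we never need all of them. We give each box its own independent random numbers, expand it when it is first visited, and store the result. To evaluate $G(z)$, we descend towards $z$. To draw a point from $G$, we descend by choosing children in proportion to their masses. Either operation expands at most $h$ boxes.

\subsection{From the density to the statistic}\label{sec:stat}

Let $g=G/P$, with $g=0$ where $P=0$, and let
\[
 A=\{z:\,G(z)>0,\ P(z)\le\eta^{-2}G(z)\}\;,\qquad
 v=P/G\ \textrm{ on }A\;,\quad v=0\ \textrm{ elsewhere}\;.
\]
We define two operations, each of which returns one point or nothing.

{\em Thinning a point $z$.} If $z\notin A$, return nothing. Otherwise draw $y_2,\ldots,y_J$ from $G$, and return $z$ with probability
\[
 \frac{J}{\max\big(J,\;v(z)+v(y_2)+\cdots+v(y_J)\big)}\;.
\]

{\em Making a synthetic point.} Draw $y_1,\ldots,y_J$ from $G$. Return $y_j$ with probability
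\[
 \frac{v(y_j)}{\max\big(J,\;v(y_1)+\cdots+v(y_J)\big)}\;,\qquad j=1,\ldots,J\;,
\]
and return nothing with the remaining probability.

The statistic is made of two kinds of bits. Each bit uses $2N$ fresh data-points and fresh random numbers, and ties are decided by a fair coin.

{\em The global bit.} Construct $G$ from the first $N$ data-points, and let $G_N$ be the empirical measure of $N$ points drawn from $G$. Walk each of the other $N$ data-points, and thin the results. From the points $z_j$ that remain, calculate
\begin{equation}
 S=2\sigma(1)+\|\sigma-G_N\|_{\cH}\;,\qquad
 \sigma=\frac1N\sum_jg(z_j)\,\delta_{z_j}\;.
\label{defS}
\end{equation}
Calculate $S^*$ by the same formula, with the same $G$ and $G_N$, from the results of $N$ attempts to make a synthetic point. The bit is $1$ if $S>S^*$ and $0$ if $S<S^*$.

{\em The local bit.} Walk each of $2N$ data-points $\omega_j$, with result $z_j$. Choose $f\in\cH$, using only the first $N$ pairs, such that
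\[
 \Delta_N(f)\ge\tfrac12\|\Delta_N\|_{\cH}\;,\qquad
 \Delta_N=\frac1N\sum_{j=1}^N(\delta_{\omega_j}-\delta_{z_j})\;.
\]
For each $j>N$, draw a sign $\pm1$ with mean $\frac12(f(\omega_j)-f(z_j))$. The bit is $1$ if the sum of the signs is positive and $0$ if it is negative.

The local bit compares $Q$ with $QW$, and the global bit compares $QW$ with $P$. We calculate $L$ bits of each kind, and define
\[
 T=\max(\,\textrm{sum of the global bits}\,,\ \textrm{sum of the local bits}\,)\;.
\]
This takes $4NL$ data-points. There are $3NL$ walks, and at most $CLNJ$ evaluations of, or draws from, the densities $G$. Hence $P$ is evaluated at most
\begin{equation}
 CLNJhn\tau\le L\,(2dN\Lambda)^{C}
\label{cost}
\end{equation}
times. For a quadratic discrepancy, the square of the norm in (\ref{defS}) is a double sum of values of $c$, and $f$ can be taken proportional to $\sum_{j\le N}(c(\omega_j,\cdot)-c(z_j,\cdot))$. In that case the number of arithmetic operations and of evaluations of $c$ is polynomial as well.

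\section{Calculation of the test-distribution}

Let $P$ be any PDF, and suppose that $Q=P$. By (\ref{invariant}), a walked data-point again has density $P$. So, given the function $f$ of a local bit, its $N$ signs are independent with mean $\frac12(P(f)-P(f))=0$, and the bit is fair.

For a global bit, we condition on $G$ and $G_N$. Let
\[
 \alpha(z)=\E\,\frac{J}{\max\big(J,\;v(z)+v(y_2)+\cdots+v(y_J)\big)}\;.
\]
Thinning a point with density $P$ returns a point with the sub-probability density $1_AP\alpha$. The $J$ candidates for a synthetic point play the same role, so its sub-probability density is
\begin{equation}
 J\,G(z)\,v(z)\,\frac{\alpha(z)}{J}=1_A(z)P(z)\alpha(z)\;.
\label{samelaw}
\end{equation}
The two densities agree, and therefore so do the probabilities of returning nothing. Thus $S$ and $S^*$ are conditionally independent with the same distribution, and the bit is fair. Different bits are independent, and we arrive at the following result.

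\begin{theorem}\label{thm:td}
For every PDF $P$ on $\Omega$ and all $d,N,L,\Lambda$, the statistic $T$ has, under the hypothesis $Q=P$, the distribution
\[
 \Pr(T\le t)=\bigg(2^{-L}\sum_{j\le t}\binom Lj\bigg)^2\;.
\]
\end{theorem}

\section{Calculation of the power}

In this section $P\in\cM(k,\Lambda)$ with $k\le N^2$, and $Q$ is an arbitrary probability measure.

\subsection{What a walk remembers}

A walk need not come close to $P$, since it may never leave its mode. However, the walks from all starting points in a box fit under one envelope of mass $k$. More precisely, we show the following.
\begin{itemize}
\item[(A)] For each box $B$ of level $t$ there is a function $H_B\ge0$ on $B$, with $\int H_B\le k$, such that the positive part of $R_t(x,\cdot)-H_B$ has mass at most $\delta$ for every $x\in B$.
\item[(B)] For every $x$, the measure $R_h(x,\cdot)$ is within $\eta$, in the norm $\|\cdot\|$, of the uniform distribution on the cell of $x$.
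\end{itemize}

Fix $B$. Let $\rho(x,y)$ be the proposal density, equal to $m^d/2$ within a cell and to $m^d/(4d)$ between adjacent cells. For a positive function $F$, put
\[
 \cE_F(f)=\frac14\int_B\!\int_B(f(x)-f(y))^2\rho(x,y)\min(F(x),F(y))\,dx\,dy\;.
\]
The operator $M$ of one step is self-adjoint on $L^2(B,P)$, and $\langle f,(1-M)f\rangle=\cE_P(f)$. Since the walk stays with probability at least $1/2$, the spectrum of $M$ lies in $[0,1]$.

First let $F$ be one of the $F_i$. We follow the analysis of grid walks in \cite{AK}. For cells $\gamma,\gamma'\subset B$, let $f_\gamma$ be the Lebesgue mean of $f$ on $\gamma$, let $F(\gamma)=\int_\gamma F$, and let $\kappa_{\gamma\gamma'}=\min(F(\gamma),F(\gamma'))$. On two adjacent cells, $F$ varies by a factor of at most $e^{2\Lambda/m}\le2$. With Jensen's inequality this gives
\begin{equation}
 \cE_F(f)\ge\frac18\sum_\gamma\int_\gamma(f-f_\gamma)^2F
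 +\frac1{16d}\sum_{\gamma\sim\gamma'}\kappa_{\gamma\gamma'}(f_\gamma-f_{\gamma'})^2\;,
\label{form}
\end{equation}
where the last sum runs over unordered adjacent pairs.

We use the isoperimetric inequality for log-concave functions \cite{DF}. If a convex body of diameter $\Delta$ is divided into measurable sets $S_1,S_2,S_3$, then
\[
 F(S_3)\ge\frac{\mathrm{dist}(S_1,S_2)}{\Delta}\,\min(F(S_1),F(S_2))\;.
\]
Take for $S_1$ a union $U$ of cells, and for $S_3$ a layer around it whose thickness tends to zero. The integral of $F$ over the face between $\gamma$ and $\gamma'$ is at most $2m\kappa_{\gamma\gamma'}$, and $\Delta\le\sqrt d$. Hence
\[
 \sum_{\gamma\subset U,\ \gamma'\subset B\setminus U,\ \gamma\sim\gamma'}\kappa_{\gamma\gamma'}
 \ge\frac{\min(F(U),F(B\setminus U))}{2m\sqrt d}\;.
\]
So the reversible chain on the cells with transition probabilities $\kappa_{\gamma\gamma'}/(2dF(\gamma))$ has conductance $\Phi\ge1/(4md^{3/2})$. Its spectral gap is at least $\Phi^2/2$ by Cheeger's inequality \cite{SJ}, which means that
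\[
 \min_a\sum_\gamma F(\gamma)(f_\gamma-a)^2
 \le16m^2d^2\sum_{\gamma\sim\gamma'}\kappa_{\gamma\gamma'}(f_\gamma-f_{\gamma'})^2\;.
\]
Together with (\ref{form}) and $(f-a)^2\le2(f-f_\gamma)^2+2(f_\gamma-a)^2$, we get
\begin{equation}
 \min_a\int_B(f-a)^2F\le2^9m^2d^3\,\cE_F(f)\;.
\label{poincare}
\end{equation}

Now we return to $P$. The minimum of two sums is at least the sum of the minima, so (\ref{class}) implies $\cE_P\ge\frac12\sum_i\cE_{F_i}$. If $\int_BfF_i=0$ for all $i$, then each minimum in (\ref{poincare}) is attained at $a=0$, and
\[
 \int_Bf^2P\le2\sum_i\int_Bf^2F_i\le\lambda^{-1}\cE_P(f)\;.
\]
This holds on a subspace of codimension at most $k$. Therefore the spectral projection $\Pi$ of $M$ for the interval $(1-\lambda,1]$ has rank at most $k$.

Start the walk at $x$. At each step it moves with probability at least $1/8$, and the point reached by its first move has a density bounded by $2m^d$. Furthermore $P\ge e^{-\Lambda}$, because $P$ is $\Lambda$-regular and has integral $1$. Densities relative to $P$ evolve by $M$, which does not increase their supremum. So after $\tau$ steps, the distribution consists of an atom of mass at most $(7/8)^\tau$ and a density $uP$ with $0\le u\le2m^de^\Lambda$. After $\tau$ more steps, this density has become $(M^\tau u)P$, and
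\[
 \int_B|M^\tau(1-\Pi)u|\,P\le\|M^\tau(1-\Pi)u\|_{L^2(B,P)}\le2m^de^{\Lambda-\lambda\tau}\;.
\]
By (\ref{tau}), $R_t(x,\cdot)$ is within $\delta/2$ of the space $\mathcal V=\{fP:\,\Pi f=f\}\subset L^1(B)$. Since it has norm $1$, it is within $\delta$ of the unit ball of $\mathcal V$.

By Auerbach's lemma \cite[Proposition 1.c.3]{LT}, a finite-dimensional normed space has a basis of unit vectors $e_j$ in which every element of the unit ball has coefficients in $[-1,1]$. Every element of the unit ball of $\mathcal V$ is thus bounded by $H_B=\sum_j|e_j|$, whose integral is $\dim\mathcal V\le k$. This proves (A).

Within a single cell, the distribution after one step is at least $1/8$ times the uniform one. So $R_h(x,\cdot)$ is within $2(7/8)^{2\tau}\le\eta/2$ of the normalized restriction of $P$ to the cell. That restriction is within $e^{\Lambda/m}-1\le\eta/2$ of the uniform distribution. This proves (B).

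\subsection{The accuracy of the density}

Let $\nu_t$ be the probability measure that spreads the mass of each box of level $t$ evenly over its particles. Then $\nu_0$ is the empirical measure of $\omega_1,\ldots,\omega_N$. We claim that
\begin{equation}
 \E\,\|G-\nu_0W\|\le4\eta\;.
\label{accuracy}
\end{equation}
The point of the argument is to treat all boxes of a level together. The errors of successive levels then add, however small the masses of individual boxes become. By (B) we have $\|G-\nu_hR_h\|\le\eta$, and
\begin{equation}
 \nu_hR_h-\nu_0W=\sum_{t=0}^{h-1}(\nu_{t+1}-\nu_tR_t)\,R_{t+1}\cdots R_h\;.
\label{telescope}
\end{equation}
Condition on $\nu_t$, and consider a box $B$ of level $t$ with positive mass and children $B',B''$. Let $y_1,\ldots,y_n$ be the independent points produced by its expansion. The restriction of $(\nu_{t+1}-\nu_tR_t)R_{t+1}$ to $B$ equals $G(B)$ times
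\begin{equation}
 \frac1n\sum_{i=1}^nR_{t+1}(y_i,\cdot)-\E\,R_{t+1}(y_1,\cdot)\;.
\label{onebox}
\end{equation}
Put $H'=H_{B'}+H_{B''}$, and let $\bar R(y,z)$ be the density of the minimum of the measures $R_{t+1}(y,\cdot)$ and $H'$. By (A), replacing $R_{t+1}$ with $\bar R$ changes (\ref{onebox}) by at most $2\delta$ in norm. The variance of $\bar R(y_1,z)$ is at most $H'(z)\,\E\bar R(y_1,z)$. Hence the expected norm of (\ref{onebox}) is at most
\[
 2\delta+\int\sqrt{\frac{H'(z)\,\E\bar R(y_1,z)}{n}}\;dz
 \;\le\;2\delta+\sqrt{\frac{2k}{n}}\;\le\;3\delta\;,
\]
by the Cauchy-Schwarz inequality and (\ref{parameters}). The masses $G(B)$ of a level add up to $1$, so each term of (\ref{telescope}) has expected norm at most $3\delta$. Since $h\delta=\eta$, this proves (\ref{accuracy}).

It is convenient to replace $W$ by a kernel that lies entirely under an envelope. Put
\[
 \tilde W(x,\cdot)=\min(R_0(x,\cdot),H_\Omega)\,R_1\cdots R_h+a(x)P\;,
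\]
where $a(x)\in[0,\delta]$ makes the total mass $1$. The kernels $R_t$ map densities to densities, so $\tilde W$ has a density, and
\[
 \tilde W(x,\cdot)\le H:=H_\Omega R_1\cdots R_h+P\;,\qquad \int H\le2k\;,\qquad
 \|W(x,\cdot)-\tilde W(x,\cdot)\|\le2\eta\;.
\]
Define the densities $q=Q\tilde W$ and $\hat q=\nu_0\tilde W$. The value $\hat q(z)$ is an average of $N$ independent variables in $[0,H(z)]$ with mean $q(z)$. Therefore
\begin{equation}
 \E\,\hat q=q\;,\qquad \E\,\hat q^2\le q\,(q+H/N)\;,\qquad \E\,\|G-\hat q\|\le6\eta\;.
\label{qhat}
\end{equation}

\subsection{The two bits}

Put
\begin{equation}
 \eps=\sqrt V\,\Big(\frac1{\sqrt N}+\frac{\sqrt k}{N}\Big)\;.
\label{eps}
\end{equation}
We write $O(\eps)$ for a random variable whose expected absolute value is at most $C\eps$. Notice that $\eta\le\eps$.

For the local bit, let $\Delta=Q-QW$. By (\ref{complexity}) with $u=1$, we have $\|\Delta_N-\Delta\|_{\cH}=O(\eps)$. So the chosen function satisfies $\Delta(f)\ge\frac12\|\Delta\|_{\cH}-O(\eps)$. Given $f$, the signs are independent with mean $\frac12\Delta(f)$, and their average is therefore at least $\frac14\|\Delta\|_{\cH}-O(\eps)$. By Markov's inequality,
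\begin{equation}
 D(Q,QW)\ge C\eps\quad\Longrightarrow\quad\Pr(\textrm{local bit}=1)\ge0.9\;.
\label{local}
\end{equation}

For the global bit, we first remove the thinning. Equation (\ref{samelaw}) holds for any $G$, so we may regard the synthetic points as a thinned sample from $P$. We have $G(v)\le1$ and $G(v^2)\le\eta^{-2}$. A point $z\in A$ is thus lost with probability at most
\[
 \E\,\Big(\frac{v(z)+v(y_2)+\cdots+v(y_J)}{J}-1\Big)_+
 \le\frac{\eta^{-2}}{J}+\sqrt{\frac{\eta^{-2}}{J}}\le2\eta\;.
\]
Points outside $A$ have weight $g<\eta^2$, and (\ref{defS}) changes by at most three times the norm of a change in $\sigma$. Also, the $N$ walked data-points can be coupled with $N$ independent points of density $q$, with failure probability at most $N\eta$. Outside an event of probability $5N\eta=0.05$, and up to an error $3\eta^2$ in each of $S$ and $S^*$, we may therefore work with unthinned samples: $z_1,\ldots,z_N$ from $q$ for $S$, and $z_1^*,\ldots,z_N^*$ from $P$ for $S^*$. They are independent of $\hat q$, $G$ and $G_N$.

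The weights $g$ may have heavy tails, for instance if there are data in a mode of very small mass. We truncate them, for the analysis only. Let $K=1000$, and put
\[
 r=q/P\;,\qquad \theta=\min(1,K/r)\;,\qquad \chi=\theta r^2-2r+1\;,\qquad s=P(\chi)\;.
\]
Then $\theta r\le K$. We have $\chi=(r-1)^2$ where $r\le K$, and $\chi=(K-2)r+1$ where $r>K$. It follows that $\chi\ge0$, and that
\begin{equation}
 q(1-\theta)=P\big((r-K)_+\big)\le\frac{s}{K-2}\;,\qquad
 \|q-P\|=2P\big((1-r)_+\big)\le2\sqrt s\;.
\label{sbounds}
\end{equation}

{\em Lower bound for $S$.} Fix $f\in\cH$ with $q(f)-P(f)\ge\frac12D(q,P)$, and put $\psi=2+f$, so that $1\le\psi\le3$. Since $\sigma$ is a positive measure,
\[
 S\ge\sigma(\psi)-G_N(f)\ge\frac1N\sum_{j=1}^N\frac{\psi\theta G}{P}(z_j)-G_N(f)\;.
\]
Each of $G_N(f)-G(f)$, $G(f)-\hat q(f)$ and $\hat q(f)-q(f)$ is $O(\eps)$. Replacing $G$ by $\hat q$ in the sum gives an expected error of at most $3K\,\E\|G-\hat q\|$. Given $\hat q$, the resulting average has mean $\hat q(\psi\theta r)$. By (\ref{qhat}), its conditional variance has expectation at most
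\[
 \frac9N\int\frac{\theta^2q}{P^2}\,\E\hat q^2
 \le\frac9N\int\theta^2r^2\,(q+H/N)\le\frac{9K^2}{N}\Big(1+\frac{2k}{N}\Big)\;.
\]
Finally, $\hat q(\psi\theta r)$ is an average of $N$ independent variables in $[0,3K]$, with mean
\[
 P(\psi\theta r^2)=2q(\psi)-P(\psi)+P(\psi\chi)\ge2+2q(f)-P(f)+s\;.
\]
Collecting these estimates, we find
\begin{equation}
 S\ge2+\tfrac12D(q,P)+s-O(\eps)\;.
\label{Slow}
\end{equation}

{\em Upper bound for $S^*$.} Replacing $G$ by $\hat q$ in the weights changes the measure in (\ref{defS}) by at most $6\eta$ in expected norm. We split the result as $\sigma'+\sigma''$, with
\[
 \sigma'=\frac1N\sum_{j=1}^N\frac{\theta\hat q}{P}(z_j^*)\,\delta_{z_j^*}\;,\qquad
 \sigma''=\frac1N\sum_{j=1}^N\frac{(1-\theta)\hat q}{P}(z_j^*)\,\delta_{z_j^*}\;.
\]
The weight $u=\theta\hat q/P$ satisfies
\[
 \E\,P(u^2)\le\int\theta^2r\,(q+H/N)\le K(1+2k/N)\;.
\]
So $\sigma'(1)=\hat q(\theta)+O(\eps)\le1+O(\eps)$, and (\ref{complexity}) gives $\|\sigma'-\theta\hat q\|_{\cH}=O(\eps)$. Moreover $\|\hat q-G_N\|_{\cH}=O(\eps)$, by (\ref{complexity}) and (\ref{qhat}). Hence
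\begin{equation}
 S^*\le2+Y+O(\eps)\;,\qquad Y=3\sigma''(1)+\hat q(1-\theta)\ge0\;.
\label{Sup}
\end{equation}
By (\ref{sbounds}), $\E Y=4q(1-\theta)\le4s/(K-2)$, so that $\Pr(Y>s/2)<0.01$.

Outside an event of probability $0.06$, equations (\ref{sbounds})--(\ref{Sup}) now give
\[
 S-S^*\ge\tfrac12D(q,P)+\tfrac18\|q-P\|^2-O(\eps)\;.
\]
Since $\|q-QW\|\le2\eta$, Markov's inequality yields
\begin{equation}
 D(QW,P)+\|QW-P\|^2\ge C\eps\quad\Longrightarrow\quad\Pr(\textrm{global bit}=1)\ge0.9\;.
\label{global}
\end{equation}

If $D(Q,P)\ge2C\eps$, then the triangle inequality shows that (\ref{local}) or (\ref{global}) applies. For $C\ge1$, this condition also forces $k\le N^2$, because $D\le2$. Hoeffding's inequality bounds the probability that a binomial variable with $L$ trials deviates from its mean by $0.2L$, in a given direction, by $e^{-0.08L}$. With Theorem~\ref{thm:td} and (\ref{cost}), we have proved our main result.

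\begin{theorem}\label{thm:power}
There is an absolute constant $C$ with the following property. Let $D$ be a discrepancy of complexity $V$. Consider the test that rejects when $T\ge0.7L$, which uses $4NL$ data-points and at most $L(2dN\Lambda)^C$ evaluations of $P$.
\begin{itemize}
\item[(i)] For every PDF $P$, it rejects the true hypothesis with the same probability, which is at most $2e^{-0.08L}$.
\item[(ii)] For every $k$, every $P\in\cM(k,\Lambda)$ and every probability measure $Q$ with
\[
 D(Q,P)\ge C\sqrt V\,\Big(\frac1{\sqrt N}+\frac{\sqrt k}{N}\Big)\;,
\]
it rejects with probability at least $1-e^{-0.08L}$.
\end{itemize}
\end{theorem}

Notice that (\ref{global}) contains more than we used. The global bit also detects that $QW$ is far from $P$ in total variation. It can thus serve to check the output of a sampler for $P\in\cM(k,\Lambda)$, after that output has been walked.

\subsection{The mapping and the normalization}

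The density $G$ comes with a mapping $\varphi$ of the kind sought in \cite{vH}. Assign to each box $B$ a rectangular box of volume $G(B)$: start from $\Omega$, and cut in proportion to the masses of the children. Map each cell of positive mass affinely onto its assigned box. Then $\varphi$ is a bijection from $\{G>0\}$ onto $\Omega$ with Jacobian $G$, and it is evaluated by one descent in the tree.

The difference between $G$ and $P$ can be removed by a Metropolis exchange. Given a fresh data-point $\omega$ with density $P$, draw $y$ from $G$. Return $\varphi(\omega)$ with probability
\[
 \min\Big(1,\frac{P(y)G(\omega)}{P(\omega)G(y)}\Big)\;,
\]
and return $\varphi(y)$ otherwise. Exchanging $\omega$ and $y$ with this probability preserves the product measure $P\otimes G$, and we return the image of the second member of the resulting pair. So the output is exactly uniform. The exchange fails with probability $\frac12\|P\otimes G-G\otimes P\|\le\|G-P\|$. Like the construction of $G$, this uses only ratios of values of $P$.

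If $Q=P$, then (\ref{invariant}) gives $q\le(1+\delta)P$, and hence $\int(q-P)^2/P\le\|q-P\|\le2\delta$. By (\ref{qhat}),
\[
 \E\int\frac{(\hat q-P)^2}{P}\le2\delta+\frac{4k}{N}\le\frac{5k}{N}\;.
\]
It follows that $\E\|\hat q-P\|\le\sqrt{5k/N}$. It also follows that the average of $\hat q/P$ over $N$ fresh data-points has mean $1$ and variance at most $5k/N^2$. Passing from $\hat q$ to $G$ costs $6\eta$ in both cases, which gives the following.

\begin{corollary}\label{cor}
Let the data have density $P\in\cM(k,\Lambda)$ with $k\le N^2$, and let the black box return $ZP$ for an unknown $Z>0$. Construct $G$ from $N$ data-points. Then $\E\|G-P\|\le3\sqrt{k/N}$. The exchange turns further data-points $\omega$ into independent, exactly uniform points, each of which equals $\varphi(\omega)$ with probability at least $1-3\sqrt{k/N}$. The average of $G/(ZP)$ over $N$ further data-points estimates $1/Z$ with expected relative error at most $3\sqrt k/N$.
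\end{corollary}

\section{Example}

The following densities show what cannot be done. We consider randomized algorithms that make at most $2^{d/3}$ evaluations, for large $d$. We use the quadratic discrepancy
\begin{equation}
 D(Q,P)=|Q(f_0)-P(f_0)|\;,\qquad f_0(x)=2x_1-1\;,
\label{D0}
\end{equation}
which only compares the means of the first coordinate.

Cut $\Omega$ into $2^d$ cubes of side $1/2$, which we call {\em sites}. A site is {\em left\/} if it has $x_1<1/2$, and {\em right\/} otherwise. Put $\Lambda=48d$. For a site $a$ with centre $x_a$, let
\[
 F_a(x)=\exp\big(\Lambda(\tfrac18-|x-x_a|_\infty)\big)\;,\qquad \beta_a=(F_a-1)_+\;.
\]
The peak $\beta_a$ is supported inside $a$, and its integral satisfies $I\ge8^{-d}(e^{3d}-1)\ge2^d$. For a set $U$ of {\em occupied\/} sites, define
\[
 P_U=\frac{1+\sum_{a\in U}\beta_a}{1+|U|I}\;.
\]
The numerator equals $\max(1,\max_{a\in U}F_a)$, so it is $\Lambda$-regular. At any point, the functions $F_a$ of the sites not containing that point add up to at most $2^de^{-6d}\le1/2$. So the numerator is within a factor two of $\frac12+\sum_{a\in U}F_a$, and $P_U\in\cM(|U|+1,\Lambda)$. The mean of $f_0$ in a left peak is $-1/2$, and in a right peak it is $1/2$.

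We shall use one observation three times. Suppose that $U$ is random, and that certain sites, determined by the data, are called hidden. Suppose that, given the data, each hidden site is occupied with probability at most $\pi$. Run the algorithm on the black box from which the hidden peaks have been removed, with the denominator unchanged. This run visits an occupied hidden site with probability at most $2^{d/3}\pi$. If it does not, it coincides with the run on the true black box.

{\em Sampling and integration.} Let there be no data, and let $U$ consist of one uniformly chosen site $a$. All sites are hidden. Up to an event of probability $2^{-2d/3}$, the output does not depend on $a$. But $P_U$ gives mass at least $I/(1+I)$ to $a$, and $P_U(f_0)=\pm I/(2+2I)$ according to the side of $a$. So the algorithm can neither generate a point from $P_U$ nor estimate $P_U(f_0)$.

{\em Testing without the normalization.} Let the black box return only the numerator of $P_U$. Fix a left site $a_0$, and let the data have density $Q=P_{\{a_0\}}$. The hypothesis is true for $U=\{a_0\}$. For $U=\{a_0,a\}$, with a uniformly chosen right site $a$, we have $D(Q,P_U)\ge1/4$. Taking the right sites as hidden, we see that the two rejection probabilities differ by at most $2^{1-2d/3}$, for any number of data.

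{\em Testing with the normalization.} Let $N$ now be the total number of data, and let $k\le2^{d/3}$. First take $P=1$ and $Q=1+f_0/(4\sqrt N)$. Then $D(Q,P)=1/(12\sqrt N)$, and the relative entropy between the two distributions of the sample is at most $1/48$. By Pinsker's inequality, rejection probabilities differ by less than $1/4$. This accounts for both terms of (\ref{rate}) if $k\le100N$.

Suppose then that $p=k-1\ge100N$, and put
\[
 p''=\Big\lfloor\min\Big(\frac p2,\frac{p^{3/2}}{10N}\Big)\Big\rfloor\;,\qquad
 p'=p-p''\;,\qquad \vartheta=\frac{p''}{p}\ge\frac12\min\Big(\frac12,\frac{\sqrt p}{10N}\Big)\;.
\]
We compare two situations, with all sets of sites chosen uniformly at random.
\begin{itemize}
\item In the first, $U$ consists of $p$ left sites, and $Q=P_U$.
\item In the second, $U$ consists of $p'$ left sites and $p''$ right sites, and $Q$ is the normalized sum of the $p'$ left peaks.
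\end{itemize}
The denominator of $P_U$ is the same in both. In the second situation the data miss the right peaks, and
\[
 D(Q,P_U)=\frac{\frac12+p''I}{1+pI}\ge\frac\vartheta2\;.
\]
In the first situation we may draw the data from the peaks alone, which changes probabilities by at most $N/(1+pI)\le2^{-d}$. Call the sites without data hidden. By symmetry, our observation applies in both situations with $\pi=k/(2^{d-1}-N)$, and $2^{d/3}\pi$ tends to zero with growing $d$. Once the hidden peaks are removed, the black box is the same function of the data in both situations. It remains to compare the distributions of the data.

Suppose that $j\le N$ sites have been seen so far. The next data-point falls in one of them with probability $j/p$ in the first situation, and $j/p'$ in the second. Given whether it does, its distribution is the same in both: the site is uniform among the seen sites, or among the unseen left sites, and the position has density $\beta_a/I$. For $j\ge1$, the relative entropy of this step is at most
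\[
 \frac{(j/p'-j/p)^2}{(j/p)(1-j/p)}\le\frac{5\vartheta^2N}{p}\;,
\]
and for $j=0$ it vanishes. The total is at most $5\vartheta^2N^2/p\le1/20$, so probabilities differ by at most $\sqrt{1/40}<0.16$. For large $d$, the average rejection probabilities in the two situations therefore differ by less than $1/4$. We may conclude the following.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $\Lambda=48d$, let $D$ be given by (\ref{D0}), and consider randomized algorithms that make at most $2^{d/3}$ evaluations.
\begin{itemize}
\item[(i)] Let $k\le2^{d/3}$. A test on $N$ data-points with level at most $1/4$ for all $P\in\cM(k,\Lambda)$ has power at most $1/2$ for some $P\in\cM(k,\Lambda)$ and some $Q$ with
\[
 D(Q,P)\ge c_0\min\Big(1,\ \frac1{\sqrt N}+\frac{\sqrt k}{N}\Big)\;.
\]
\item[(ii)] If the black box returns an unknown multiple of $P$, then the same holds for $k=3$ with $D(Q,P)\ge1/4$, however large $N$ is.
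\item[(iii)] Without data, no algorithm can, for every $P\in\cM(2,\Lambda)$, generate a point whose distribution $P'$ satisfies $\|P'-P\|\le1$. Nor can it, for every such $P$, estimate $P(f_0)$ to within $1/4$ with probability $2/3$.
\end{itemize}
\end{theorem}

Parts (ii) and (iii) are versions of the familiar hidden-peak argument; compare \cite{GLR}. Their role here is to show that Theorem~\ref{thm:power} applies to a class on which the Monte Carlo estimate of a TD is out of reach, and that its use of the normalization cannot be avoided.

\section{Conclusion}

We have constructed a GOF statistic that needs only polynomially many values of a normalized PDF, and whose TD is exactly independent of that PDF. On the class $\cM(k,\Lambda)$, it detects quadratic discrepancies of order $N^{-1/2}+\sqrt k/N$ in any dimension. In the example, this rate is optimal among tests with up to $2^{d/3}$ evaluations, while so many evaluations are not enough to sample from the PDF or to integrate against it.

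The polynomial in (\ref{cost}) has a high degree, and we have not tried to lower it. The proof of Theorem~\ref{thm:td} does not use the values of $m$, $n$, $\tau$ and $J$, so smaller values can cost power but leave the TD unchanged. We have not determined the optimal dependence on $V$, and we have not treated hypotheses with fitted parameters.

\end{document}
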